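# One Inequality and One Cut: A Simpler Proof that ARACNE Reconstructs Trees Exactly

Claude

*Autonomous unpublished manuscript*

# Abstract

**Background**

ARACNE infers an interaction network by deleting from each triplet of genes the pair with the least mutual information. Its main guarantee, due to Margolin et al., is that a pairwise tree network is recovered exactly. Their proof applies the data processing inequality once to exclude false positives, and again, after classifying how a triplet can sit in a tree, to exclude false negatives. It does not treat ties.

**Results**

We show that the second application and the classification are unnecessary. For arbitrary weights, a strongest pair across a cut is never pruned. On a tree whose edges pass the threshold, the absence of false positives therefore forces the absence of false negatives. The strict inequality needed against false positives follows from one use of $\log t\le t-1$. The proof is self-contained, covers discrete and continuous variables, and does not assume that the mutual informations are distinct. The same cut gives the Chow-Liu inclusion and asymptotic exactness. We also show that the published extension to networks with loops needs a correction concerning ties, and prove the corrected statement.

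**Conclusions**

Exact recovery of trees rests on one elementary inequality and one property of weighted graphs.

# Background

Two genes can be strongly dependent without interacting, because dependence propagates through intermediaries. Margolin et al. [1] introduced ARACNE to discard such pairs, and gave three theorems in its support. The first, which we take as the main one, derives exact recovery from the topology alone when the network is a tree. The second compares the output with the Chow-Liu tree [2]. The third allows loops, but assumes the inequalities that the algorithm tests.

The simplest earlier proof of the main theorem known to us is the original one, which also appears in [3]. It is brief, but it uses the non-strict data processing inequality (DPI) [4] where a strict comparison is needed. It also takes for granted that adjacent genes are dependent. For positive distributions on finite alphabets, Tan et al. [5, Theorem 6 and Lemma 13] exclude the analogous ties for the Chow-Liu algorithm by a separate argument about Markov chains. Chatterjee and Vidyasagar [6] analyze a related pruning rule, with another dependence coefficient, under explicit non-degeneracy assumptions.

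We keep from [1] the idea of deleting a non-edge by means of a gene on the path between its ends. We replace the other half of that proof by the cut argument familiar from spanning trees [7], and obtain the DPI and its strictness together. These ingredients are classical (see Appendix B). The contribution is the simpler route through them.

**Theoretical Background**

We use the model of [1]. The expression levels $g_1,\dots,g_N$, $N\ge2$, have joint density

$$P(g_1,\dots,g_N)=\frac1Z\exp\Big[-\sum_i\phi_i(g_i)-\sum_{(ij)\in G}\phi_{ij}(g_i,g_j)\Big] \tag{1}$$

with respect to a product of $\sigma$-finite measures, such as counting or Lebesgue measures. The potentials are real-valued, so $P>0$. The graph $G$ is the *interaction network*. A pair potential of the form $a(g_i)+b(g_j)$ belongs among the one-gene terms and does not count as an edge. Without this convention $P$ would not determine $G$.

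We write $P$ also for marginal and conditional densities, and $\langle\cdot\rangle$ for expectation. Identities between functions are meant almost everywhere.

# Algorithm

**Mutual Information**

The input consists of the mutual informations (MIs)

$$I_{ij}=I_{ji}=\Big\langle\log\frac{P(g_i\mid g_j)}{P(g_i)}\Big\rangle ,\qquad i\neq j,$$

which are taken to be finite. Each is non-negative, and vanishes exactly when the two genes are independent.

**Threshold and Pruning**

Given a threshold $I_0\ge0$, a pair $(ik)$ is a *candidate* if $I_{ik}>I_0$. A third gene $j$ is a *witness* against $(ik)$ if

$$I_{ik}<\min(I_{ij},I_{jk}). \tag{2}$$

ARACNE outputs the candidates that have no witness. If $(ik)$ is a candidate and (2) holds, the other two pairs are candidates as well. This is therefore the triplet rule of [1], with the strict comparison used in Figure 2 and in the proof of Theorem 2 of that paper.

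The threshold exists to reject sampling noise, so for exact MIs one takes $I_0=0$. We allow any $I_0$ below $m=\min_{(ij)\in G}I_{ij}$. Any other threshold discards a true edge before pruning begins.

**Theorem 1.** Let $G$ in (1) be a tree. Then $m>0$, and for exact MIs and every $0\le I_0<m$, the output of ARACNE is $G$.

The other two theorems concern arbitrary networks.

**Theorem 2.** Every candidate edge of a spanning tree of maximum total MI (a Chow-Liu tree) is in the output.

**Theorem 3.** Assume exact MIs and (a) the pairwise model (1). There are no false positives if (b) for every non-adjacent pair $(ik)$ in one component of $G$, the interior genes $j$ of a shortest path from $i$ to $k$ satisfy $\min(I_{ij},I_{jk})>I_{ik}$. If all true edges are candidates, there are no false negatives exactly when (c) $I_{ij}\ge\min(I_{ik},I_{jk})$ for every true edge $(ij)$ and every third gene $k$.

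In [1], condition (b) is non-strict. Appendix C shows that (b) and (c) cannot both be non-strict, however ties are resolved. All proofs are in Appendix A.

# Results

**Comparison with the Earlier Proof**

The proof of Theorem 1 has two steps. First, a false candidate has a witness on the path between its ends, so only true edges are output. Second, cutting a true edge splits the genes into two sets, and a strongest pair between them is output. That pair must be a true edge, and there is only one for it to be.

| Task | Argument of [1] | Argument here |
|---|---|---|
| DPI | Quoted | $\log t\le t-1$ |
| Strictness | Not treated | Equality case of the same line |
| True edges have positive MI | Not treated | One marginalization |
| No false positives | Gene on the path | The same |
| No false negatives | Cases on triplets, and the DPI again | One cut |
| Chow-Liu inclusion | Separate proof | The same cut |

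**Estimated Mutual Information**

The cut argument works for any weights, so it applies unchanged to estimates. This gives the asymptotic form of the tree guarantee.

**Corollary.** Let $G$ be a tree and fix $0<I_0<m$. There is an $\varepsilon>0$ such that ARACNE outputs $G$ whenever the estimate for each pair is within $\varepsilon$ of its MI. Hence, for any consistent MI estimator, the probability of exact recovery tends to one.

# Discussion

Theorem 1 does not depend on how ties within a triplet are resolved. Each false candidate is the unique weakest pair of some triplet. If a triplet of candidates contains a true edge $(ij)$, its third gene $k$ lies beyond one end, say $j$, and Lemma 1 below gives $I_{ik}<I_{ij}$. So a true edge is never even tied for weakest.

The two finiteness conventions cannot simply be dropped. With infinite potentials, a chain could consist of three copies of one fair bit. With infinite MIs, one could draw $g_1$ from a discrete law of infinite entropy, and let each of $g_2,g_3$ either copy its predecessor or be drawn afresh, according to a fair coin. In both examples the three MIs coincide, and nothing in the input identifies the middle gene.

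If zeros of $P$ are nevertheless allowed, the computation in Lemma 1 gives $\langle R\rangle\le1$, and hence the non-strict DPI. Our proof then goes through under the assumptions tacitly used in [1], namely that true edges are candidates and that the relevant comparisons are not tied.

# Conclusions

To prove ARACNE exact on a tree, it suffices to show that true edges pass the threshold and that false candidates have witnesses. The survival of the true edges then follows from the pruning rule alone.

# Appendices

**Appendix A – Proofs of Theorems**

**Lemma 1.** Let $G$ be a tree, and let $j$ be an interior gene of the path from $i$ to $k$. If $I_{ik}>0$, then $j$ is a witness against $(ik)$.

*Proof of Lemma 1.* Put $(x,y,z)=(g_i,g_j,g_k)$. Since $j$ separates $i$ from $k$, integrating the other genes out of (1) leaves a function of $(x,y)$ times a function of $(y,z)$. Thus $P(x,y,z)=P(x\mid y)P(y,z)$. For $R=P(x\mid z)/P(x\mid y)$ we get

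$$I_{ik}-I_{ij}=\langle\log R\rangle\le\langle R\rangle-1=\int P(x\mid z)P(y,z)\,dx\,dy\,dz-1=0 .$$

Equality requires $R=1$ almost surely. As $P>0$, this means $P(x\mid y)=P(x\mid z)$ for almost all $(x,y,z)$. Multiplying by $P(z)$ and integrating over $z$ would give $P(x\mid y)=P(x)$, so that $I_{ik}=I_{ij}=0$, contrary to assumption. Hence $I_{ik}<I_{ij}$. By symmetry, $I_{ik}<I_{jk}$. ∎

A *cut* is a partition of the genes into two non-empty sets. A pair *crosses* it if its ends lie in different sets.

**Lemma 2.** For arbitrary symmetric weights $I_{ij}$, a pair of greatest weight among those crossing a cut has no witness.

*Proof of Lemma 2.* Any third gene forms a crossing pair with one of the two ends. That pair has no greater weight, so (2) fails. ∎

*Proof of Theorem 1.* Deleting a true edge $(ij)$ splits the tree into two parts. These form a cut that no other true edge crosses. Integrating the other genes of each part out of (1) gives

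$$P(g_i,g_j)=u(g_i)\,v(g_j)\,e^{-\phi_{ij}(g_i,g_j)},$$

with $u,v$ positive and, by integrability, finite almost everywhere. If this equalled $P(g_i)P(g_j)$, then $\phi_{ij}$ would have the excluded form $a(g_i)+b(g_j)$. So $m>0$, and for $I_0<m$ every true edge is a candidate.

A non-adjacent candidate has positive MI and an interior gene on its path. By Lemma 1 it has a witness, so only true edges are output.

Now take a strongest pair crossing the cut of a true edge $(ij)$. Its MI is at least $I_{ij}>I_0$, so by Lemma 2 it is output. It is therefore a true edge crossing this cut, which means that it is $(ij)$. ∎

*Proof of Theorem 2.* An edge of a maximum spanning tree is a strongest pair across the cut obtained by deleting it, since exchanging it for a stronger one would improve the tree. (This exchange is also used in [1].) Apply Lemma 2. ∎

*Proof of Theorem 3.* As in [1], we read the claims off the pruning rule. By (a), genes in different components are independent and do not form a candidate. By (b), every other non-edge has a witness. Condition (c) says precisely that no true edge has one. ∎

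*Proof of the Corollary.* Consider the following finitely many strict inequalities:

- $I_{ij}>I_0$ for each true edge;
- $I_{ik}<I_0$ for each pair with zero MI;
- inequality (2) for each remaining pair, with a witness supplied by Lemma 1.

They all persist under sufficiently small errors. For such estimates, every true edge is a candidate and only true edges are output. The last paragraph of the proof of Theorem 1 uses nothing else, and applies to the estimated weights. ∎

**Appendix B – Relations to Proximity Graphs and Graphical Models**

If a large MI is read as a short distance, rule (2) defines the relative neighbourhood graph of Toussaint [8], who showed that for planar point sets it contains the minimum spanning tree. Theorem 2 is that inclusion for MI weights, and Lemma 2 is the standard cut argument behind it. The topology control algorithm of Wattenhofer and Zollinger [9] likewise relies on the fact that such pruning preserves connectivity. In these terms, the last step of our proof says that a tree has no proper connected spanning subgraph.

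The display in Lemma 1 is the usual proof that a relative entropy is non-negative, applied to the conditional MI of $x$ and $y$ given $z$ [4]. Its equality case is an instance of the intersection property of positive distributions [10], which also underlies the argument of [5]. None of these results is assumed in Appendix A.

**Appendix C – Ties in Networks with Loops**

Consider the centered Gaussian distributions with covariance matrices

$$\Sigma_\pm=\begin{pmatrix}3&1&1&1\\1&3&1&1\\1&1&3&\pm1\\1&1&\pm1&3\end{pmatrix}.$$

The eigenvalues are $2,2,2,6$ for $\Sigma_+$ and $2,4,3\pm\sqrt5$ for $\Sigma_-$. Both distributions thus have the form (1), with edges at the non-zero off-diagonal entries of

$$\Sigma_+^{-1}=\frac1{12}\begin{pmatrix}5&-1&-1&-1\\-1&5&-1&-1\\-1&-1&5&-1\\-1&-1&-1&5\end{pmatrix},\qquad
\Sigma_-^{-1}=\frac18\begin{pmatrix}4&0&-2&-2\\0&4&-2&-2\\-2&-2&5&3\\-2&-2&3&5\end{pmatrix}.$$

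The first network is complete, and the second lacks the edge $(12)$. In both, every correlation is $\rho=\pm1/3$, so every MI equals $-\frac12\log(1-\rho^2)=\frac12\log\frac98$.

Both models satisfy (a), (c) and the non-strict form of (b). Theorem 3 as printed in [1] would therefore have ARACNE recover two different networks from the same input, which is impossible.

Our Theorem 3 keeps (c) as printed and makes (b) strict. Alternatively, one may delete every pair tied for weakest, replacing $<$ by $\le$ in (2). The same proof then gives the theorem with (b) as printed and (c) strict. When the compared MIs are not tied, both versions coincide with the published statement.
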